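# A Staged Homotopy for Smooth Variational Inequalities in Unbounded Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality
$$(x-x^*)^TF(x^*)\ge 0,\quad \forall x\in X,$$
where $F$ is $C^2$ and the possibly unbounded set $X=\{x\in R^n:g(x)\le 0\}$ is given by convex $C^3$ constraints with a Slater point. We construct an interior point homotopy whose zero curve runs through stages of two kinds. Regularizing stages alone make the exceptional family alternative constructive: for almost every reference point and almost every starting point, either there is an exceptional family, or the curve is bounded and all its limit points are solutions. For real analytic data this holds for every reference point, and the limit is a single solution. Scanning stages, which perform an exhaustive search, need no condition at infinity. If only these are used, then for almost every starting point the curve converges to a single solution if and only if a solution exists. Linear independence of the active constraint gradients is not assumed.

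**Key words:** Exceptional family, Homotopy method, Interior point method, Variational inequality

## 1. Introduction

Given a closed convex set $X\subset R^n$ and a mapping $F:X\to R^n$, the problem $\mathrm{VI}(X,F)$ asks for a point $x^*\in X$ with
$$(x-x^*)^TF(x^*)\ge0,\quad\forall x\in X. \tag{1}$$
Its theory and its uses in equilibrium modelling are surveyed in [1, 2]. When $F$ is not monotone, probability-one homotopies [3, 4] are among the few methods with global convergence guarantees.

For $X=\{x:g(x)\le0\}$, Lin and Li [5] treated the bounded case. Xu, Yu and Feng [6] treated unbounded sets with the homotopy
$$(1-\mu)(F(x)+\nabla g(x)y)+\mu(x-x^0)=0,\qquad Yg(x)-\mu Y^0g(x^0)=0, \tag{2}$$
where $Y=\mathrm{diag}(y)$. Besides the smoothness and Slater assumptions stated as (A) in Section 2, they require:

(B) the gradients of the active constraints are linearly independent at each point of $X$;

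(C) for some $z^0\in X$, the set $\{x\in X:(x-z^0)^TF(x)<0\}$ is bounded.

They conclude that, for almost every start, the path is bounded and its limit points solve (1). Xu, Yu, Feng and Dang [7] later replaced (C) by the absence of a *solution at infinity*, a condition also used by Zhou and Yu [8] for polyhedral sets. It is the weakest general convergence condition for such homotopies that we know of. The recent path-following method of Sun [9] concerns compact domains.

Existence theory goes further. Let $N_X(x)$ be the normal cone, and for a reference point $z\in R^n$ put
$$E(z)=\{x\in X:\ 0\in F(x)+t(x-z)+N_X(x)\text{ for some }t>0\}.$$
We call a sequence in $E(z)$ whose norms tend to infinity an *exceptional family* with respect to $z$. Degree theory shows that (1) has a solution or an exceptional family. This alternative was developed, with several variants of the definition, in [10–13]. The homotopy (2) does not realize it: Example 3.1 is a linear problem without exceptional families on which (2) diverges from every start.

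We give a homotopy for which the following hold under (A) alone, for almost every start.

* With regularizing stages, the absence of an exceptional family is enough for a bounded path whose limit points are solutions. This holds for almost every $z$, and for every $z$ if the data are analytic. Problems satisfying (C), or having no solution at infinity, are covered for every $z$.
* With scanning stages only, solvability is enough, and the path converges to one point. By contrast, the path of (2) can oscillate even under (A)–(C), as Example 3.2 shows.

Several ingredients are known. We use Robinson's normal map [14] and the barrier smoothing of the projection (see, e.g., [15]). Restarting a path-following method is an old device (see, e.g., [16]). Here the restarts are parts of one smooth zero curve. Solving equations along space-filling curves goes back to Butz [17]; see also Galántai [18]. Our scanning stages put that idea into a smooth interior homotopy which needs neither a Lipschitz constant nor a bound on a solution.

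The main difficulty is that smoothing can create escaping paths which the exact problem does not have. We control this by a volume estimate for Lipschitz images, proved by quantitative differentiation in the spirit of Dorronsoro [19] and Azzam and Schul [20].

Section 2 collects the auxiliary results. Section 3 states and proves the main theorem, and then gives corollaries and examples.

## 2. Preliminary Lemmas

Let $g=(g_1,\dots,g_m)^T$, $\nabla g=(\nabla g_1,\dots,\nabla g_m)$, $X=\{x:g(x)\le0\}$ and $X^0=\{x:g(x)<0\}$. Throughout we assume:

(A) For an integer $r\ge2$, the $g_i$ are convex $C^{r+1}$ functions on $R^n$, $F$ is $C^r$ on a neighbourhood of $X$, and $X^0\ne\emptyset$.

Let $\Pi$ be the Euclidean projection onto $X$. The normal map
$$f(u)=F(\Pi u)+u-\Pi u$$
is Lipschitz on bounded sets. If $f(u)=0$, then $\Pi u$ solves (1). Conversely, if $x$ solves (1), then $f(x-F(x))=0$. For $w=(x,y)\in X^0\times R^m_{++}$ we write
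$$u=x+\nabla g(x)y,\qquad p=F(x)+\nabla g(x)y. \tag{3}$$

**LEMMA 2.1.** *For $u\in R^n$, $c\in R^m_{++}$ and $\eta>0$, the system*
$$x+\nabla g(x)y=u,\qquad Yg(x)=-\eta^2c \tag{4}$$
*has exactly one solution $w\in X^0\times R^m_{++}$, and $w$ is a $C^r$ function of $(u,c,\eta)$. If $c$ is fixed, $u$ ranges over a bounded set and $0<\eta\le1$, then for some constant $C$*
$$\|w\|\le C,\qquad \|x-\Pi u\|\le C\eta,\qquad\|p-f(u)\|\le C\eta. \tag{5}$$

*Proof.* After elimination of $y$, (4) says that $x$ is a stationary point of
$$\tfrac12\|x-u\|^2-\eta^2\sum_i c_i\log(-g_i(x)).$$
This function is strongly convex on $X^0$ and tends to $+\infty$ at the boundary and at infinity. So the solution exists and is unique.

In the Jacobian of (4) with respect to $w$, the block $G=\mathrm{diag}(g(x))$ is nonsingular. Its Schur complement $I+\sum_i y_i\nabla^2g_i-\nabla g\,G^{-1}Y\nabla g^T$ is positive definite. The implicit function theorem gives the smoothness.

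By convexity, for $\xi\in X$,
$$(u-x)^T(\xi-x)\le y^T(g(\xi)-g(x))=y^Tg(\xi)+\eta^2\|c\|_1. \tag{6}$$
Take $\xi=\Pi u$ and add $(u-\Pi u)^T(x-\Pi u)\le0$ to get $\|x-\Pi u\|^2\le\eta^2\|c\|_1$. Taking a fixed $\xi\in X^0$ in (6) then bounds $y$. Finally, $p-f(u)=F(x)-F(\Pi u)+\Pi u-x$, and $F$ is Lipschitz on bounded subsets of $X$. □

**LEMMA 2.2** (See [3, 4]). *Let $V\subset R^d$ and $W\subset R^{k+1}$ be open, and let $0$ be a regular value of a $C^r$ mapping $\phi:V\times W\to R^k$, $r\ge2$. For almost all $v\in V$, $0$ is a regular value of $\phi(v,\cdot)$. The zero set of $\phi(v,\cdot)$ is then a one-dimensional $C^r$ submanifold, and each of its components is diffeomorphic to a circle or to $R$.*

The next lemma is needed only for analytic data. A set is *definable in $R_{\rm an}$* if it is described by a first-order formula in polynomials and real analytic functions restricted to compact boxes. In $R_{\rm an,exp}$ the unrestricted exponential is allowed as well.

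**LEMMA 2.3** (See [21]). *In either structure, a nonempty definable set $S$ has finitely many connected components, these are definable, and $\dim(\bar S\setminus S)<\dim S$. If $\phi_1,\phi_2$ are continuous functions on a compact set, definable in $R_{\rm an}$, and $\phi_1^{-1}(0)\subset\phi_2^{-1}(0)$, then $|\phi_1|\ge\gamma|\phi_2|^q$ for some $\gamma,q>0$.*

For the scanning stages we smooth Schoenberg's space-filling curve [22]. Choose $C^\infty$ functions $\psi:R\to[-1,1]$ and $\chi:R\to[0,1]$ as follows. The function $\psi$ has period 2 and equals $-1$ on $[0,\frac13]$ and $1$ on $[\frac23,1]$. The function $\chi$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $\eta\ge0$ put
$$\sigma_i(s,\eta)=\sum_{j\ge1}2^{-j}\chi(2^j\eta)\,\psi(3^{n(j-1)+i-1}s),\qquad i=1,\dots,n.$$

**LEMMA 2.4.** *The mapping $\sigma$ has values in $[-1,1]^n$, is $C^\infty$ for $\eta>0$, and satisfies $\|\sigma(s,\eta)-\sigma(s,0)\|_\infty\le2\eta$. The curve $\sigma(\cdot,0)$ is continuous, has period 2, and maps $[0,1]$ onto $[-1,1]^n$.*

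*Proof.* The series converges uniformly and is locally finite for $\eta>0$. The cutoff changes only terms with $2^{-j}<\eta$, which gives the estimate. If $s=\sum_{l\ge1}2b_l3^{-l}$ with $b_l\in\{0,1\}$, then $\psi(3^{l-1}s)=2b_l-1$. So the signs in $\sigma_i(s,0)=\sum_j\pm2^{-j}$ can be prescribed independently for all $i$ and $j$. □

The last lemma says that few points are missed only narrowly by a Lipschitz mapping, with a rate that does not depend on the mapping.

**LEMMA 2.5.** *There are $C,\delta_0>0$, depending only on $n$, such that for every 1-Lipschitz mapping $\Phi:[0,1]^n\to R^n$ with image $K$ and every $0<\delta<\delta_0$,*
$$\mathrm{vol}\{z:0<\mathrm{dist}(z,K)\le\delta\}\le C\,(\log(1/\delta))^{-1/(3n+5)}. \tag{7}$$

*Proof.* All constants in this proof depend only on $n$. Put $\varepsilon=(\log(1/\delta))^{-1/(3n+5)}$.

*Step 1: choice of a scale.* We may assume $\Phi(0)=0$. Extend $\Phi$ to $R^n$ by composing it with the projection onto the cube and multiplying by a fixed cutoff function equal to 1 on the cube. The extension has compact support, is $C$-Lipschitz, and satisfies $\int\|D\Phi\|^2\le C$.

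Let $\Phi_t$ be its convolution with the heat kernel $(4\pi t)^{-n/2}e^{-\|\xi\|^2/4t}$. With Frobenius norms, Plancherel's theorem gives
$$\int_0^\infty\!\!\int_{R^n}\|D^2\Phi_t\|^2\,d\xi\,dt=\tfrac12\int_{R^n}\|D\Phi\|^2\,d\xi\le C.$$
Since $\int_{\delta^2}^{\delta}dt/t=\log(1/\delta)$, there is $b\in[\delta,\sqrt\delta]$ such that $\Psi=\Phi_{b^2}$ and $M=b\|D^2\Psi\|$ satisfy
$$\int_{R^n}M^2\le C\varepsilon^{3n+5}. \tag{8}$$
Because $\Phi$ is Lipschitz, we have everywhere $\|\Psi-\Phi\|\le Cb$, $\|D\Psi\|\le C$ and $\|D^3\Psi\|\le C/b^2$. In particular, $M$ is $(C/b)$-Lipschitz. Put $l=b/\varepsilon$. If $\delta_0$ is small, then $\delta\le b\le l\le\varepsilon\le1$.

*Step 2: bad cubes.* Consider the cubes $Q$ of a grid of side $l$ that meet $[0,1]^n$. There are at most $Cl^{-n}$ of them. Let $3Q$ and $5Q$ denote concentric dilates. Call $Q$ good if $3Q\subset[0,1]^n$ and $M\le\varepsilon^2$ on $3Q$, and bad otherwise.

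If $M>\varepsilon^2$ at a point of $3Q$, then $M\ge\varepsilon^2/2$ on a ball of radius $\varepsilon^2b/C$ inside $5Q$. Hence
$$\int_{5Q}M^2\ge\varepsilon^{2n+4}b^n/C=\varepsilon^{3n+4}l^n/C.$$
The cubes $5Q$ have bounded overlap, so by (8) these $Q$ have total volume at most $C\varepsilon$. The cubes with $3Q\not\subset[0,1]^n$ have total volume at most $Cl\le C\varepsilon$. The $\delta$-neighbourhood of any $\Phi(Q)$ has volume at most $Cl^n$. Thus the bad cubes contribute at most $C\varepsilon$ to (7).

*Step 3: good cubes.* Let $Q$ be good. Let $A$ be the affine Taylor polynomial of $\Psi$ at the centre of $Q$, and let $A'$ be its linear part. On $3Q$,
$$\|\Phi-A\|\le Cb+Cl^2\varepsilon^2/b\le C_1b.$$

Suppose that the least singular value of $A'$ is less than $(2C_1+1)\varepsilon$. Then the $\delta$-neighbourhood of $\Phi(Q)$ has diameter at most $Cl$ and lies within $C\varepsilon l$ of a hyperplane. Its volume is at most $C\varepsilon l^n$, so all such cubes together contribute at most $C\varepsilon$.

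In the remaining case, let $\xi_0\in Q$ and $\|z-\Phi(\xi_0)\|\le\delta$. Put $T(\xi)=\xi+(A')^{-1}(z-\Phi(\xi))$. For $\|\xi-\xi_0\|\le l$ we have $\xi\in3Q$ and
$$T(\xi)-\xi_0=(A')^{-1}\big[(A-\Phi)(\xi)+(\Phi-A)(\xi_0)+z-\Phi(\xi_0)\big].$$
The bracket has norm at most $(2C_1+1)b$, so $\|T(\xi)-\xi_0\|\le b/\varepsilon=l$. By Brouwer's theorem $T$ has a fixed point in this ball, and therefore $z\in K$. These cubes contribute nothing to (7). □

## 3. Main Results

A *schedule* is a sequence $\theta_1,\theta_2,\dots$ in $\{0,1\}$. Stage $k$ is *regularizing* if $\theta_k=1$ and *scanning* if $\theta_k=0$. Put $I_k=[4k-3,4k]$ and $J_k=[4k-2,4k-1]$. Fix $C^\infty$ functions $\theta:R\to[0,1]$, $\nu:R\to[1,\infty)$ and $\rho:R\to[0,\infty)$ of a new variable $s$ such that:

* $\theta=\nu=1$ on $(-\infty,0]$, while $\theta=\theta_k$ and $\nu=k$ on $I_k$;
* $\rho=0$ outside the interiors of the $I_k$, $\rho=2k$ on $J_k$, and $\rho$ is strictly monotone on each of the other two unit intervals of $I_k$.

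Given a reference point $z\in R^n$ and a start $w^0=(x^0,y^0)\in X^0\times R^m_{++}$, put
$$u^0=x^0+\nabla g(x^0)y^0,\qquad c=-Y^0g(x^0),$$
$$\eta=\frac{\mu^2}{\nu}\exp(1-\mu^{-\nu}),\qquad a=z+\eta(u^0-z)+(1-\theta)\,\nu\,\sigma(s,\eta).$$
With $u$ and $p$ as in (3), the homotopy equation is
$$H(w,\mu,s)=\begin{pmatrix}(1-\mu)\theta p+\mu(u-a)\\ Yg(x)+\eta^2c\\ (1-\mu)\big(1+\theta\|u\|^2+\|p\|^2/\mu\big)-\rho\end{pmatrix}=0. \tag{9}$$
The last equation limits the size of the point and of its residual. A path that cannot approach $\mu=0$ within the current limit returns to $\mu=1$ and enters the next stage, where the limit is larger and the smoothing is finer.

We say that a zero curve of (9) *terminates in stage $k$* if it is bounded, $s\in I_k$ from some point on, $\mu\to0$ along it, and the $x$-component of each of its limit points solves $\mathrm{VI}(X,F)$. Limit points are taken as the curve is followed to its open end. They exist by boundedness.

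**THEOREM 3.1.** *Suppose that* (A) *holds. There is a null set $\mathcal N\subset R^n$, depending only on the problem and empty if $F$ and $g$ are real analytic, with the following property. For every schedule, every $z\in R^n$ and almost all $w^0\in X^0\times R^m_{++}$, equation* (9) *determines a $C^r$ curve*
$$\Gamma\subset X^0\times R^m_{++}\times(0,1]\times[0,\infty)$$
*starting from $(w^0,1,0)$, and:*

(1) *Either $\Gamma$ terminates in some stage, or $s\to\infty$ along $\Gamma$.*

(2) *If infinitely many stages are regularizing, $z\notin\mathcal N$, and there is no exceptional family with respect to $z$, then $\Gamma$ terminates.*

(3) *If infinitely many stages are scanning, then $\Gamma$ terminates if and only if $\mathrm{VI}(X,F)$ has a solution.*

(4) *If $\Gamma$ terminates in a scanning stage, or if it terminates and $F,g$ are real analytic, then $x$ converges along $\Gamma$ to a single solution.*

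The proof rests on six lemmas. Let $Z$ be the zero set of $H$ in
$$W=X^0\times R^m_{++}\times(0,\infty)\times R.$$
The last equation of (9) forces $\mu\le1$ on $Z$. For $s\in I_k$ and $0<\mu\le1$,
$$\eta\le\mu^2/k,\qquad \eta\le(e/k)\exp(-\mu^{-k}). \tag{10}$$

**LEMMA 3.1.** *For almost all $w^0$, the set $Z$ contains an injective $C^r$ curve $\Gamma$, parametrized by $[0,\infty)$, which starts from $(w^0,1,0)$, lies in $\{s\ge0\}$ and eventually leaves every compact subset of $W$. It meets each level $s$ with $\rho(s)=0$ at most once. Moreover, for every regularizing stage, the first two equations of* (9) *define a one-dimensional manifold in $(w,\mu)$.*

*Proof.* By Lemma 2.1 with $\eta=1$, the map $w^0\mapsto(u^0,c)$ is a diffeomorphism onto $R^n\times R^m_{++}$. So we may use $(u^0,c)$ as the parameter. The matrix
$$\frac{\partial H}{\partial(u^0,c,\mu)}=\begin{pmatrix}-\mu\eta I&0&*\\0&\eta^2I&*\\0&0&-1-\theta\|u\|^2-\|p\|^2/\mu^2\end{pmatrix}$$
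is nonsingular. By Lemma 2.2, $Z$ is a one-dimensional manifold for almost all $w^0$. In a regularizing stage the first two equations do not depend on $s$, and their derivative in $(u^0,c)$ is nonsingular. Applying Lemma 2.2 to these countably many systems proves the last assertion.

If $\rho(s)=0$, then (9) gives $\mu=1$ and $u=a$. By Lemma 2.1, $Z$ has exactly one point at this level, and the point depends continuously on $s$. For $s\le0$ it is $(w^0,1,s)$.

The component of $Z$ containing this ray is not compact, so it is diffeomorphic to $R$, and the ray corresponds to a half-line. Let $\Gamma$ be the other half-line. Since the component is embedded and closed in $W$, the curve $\Gamma$ eventually leaves every compact subset of $W$. □

From now on $w^0$ is as in Lemma 3.1.

**LEMMA 3.2.** *Either $s\to\infty$ along $\Gamma$, or $\Gamma$ terminates in some stage and $p\to0$ along it.*

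*Proof.* The curve eventually stays on one side of each level $4k-3$ and $4k$, because it meets each of them at most once. If $s$ is unbounded, it follows that $s\to\infty$. Otherwise a tail of $\Gamma$ lies over one interval $[4k-4,4k-3]$ or over one $I_k$. The part of $Z$ over an interval of the first kind is compact, so the tail lies over some $I_k$. There
$$(1-\mu)\theta_k\|u\|^2\le2k,\qquad(1-\mu)\|p\|^2\le2k\mu. \tag{11}$$

The point $a$ is bounded on this tail, and we claim that $u$ is bounded too. If $\theta_k=0$, then $u=a$. If $\theta_k=1$ and $\mu\le\frac12$, then $\|u\|^2\le4k$. If $\theta_k=1$ and $\mu\ge\frac12$, then (9) and (11) give
$$\|u-a\|^2=(1-\mu)^2\|p\|^2/\mu^2\le2k(1-\mu)/\mu\le2k.$$
This proves the claim, and $w$ is bounded by (5).

For $\mu_0>0$, on the part of the tail with $\mu\ge\mu_0$ the pair $(u,\eta)$ stays in a compact subset of $R^n\times(0,\infty)$. By Lemma 2.1, that part lies in a compact subset of $W$. Hence $\mu\to0$. Then $\eta\to0$ by (10) and $p\to0$ by (11). By (5), every limit point $(\bar x,\bar u)$ of $(x,u)$ satisfies $f(\bar u)=0$ and $\bar x=\Pi\bar u$. So $\bar x$ is a solution. □

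We compare the regularizing stages with the exact, nonsmooth homotopy
$$h_z(u,\mu)=(1-\mu)f(u)+\mu(u-z)=(1-\mu)F(\Pi u)+\mu(\Pi u-z)+(u-\Pi u). \tag{12}$$
Its only zero with $\mu=1$ is $u=z$. Since $u-\Pi u\in N_X(\Pi u)$, every zero with $0<\mu<1$ has $\Pi u\in E(z)$. Formula (12) also shows that $u$ is bounded whenever $\Pi u$ and $h_z(u,\mu)$ are bounded and $0\le\mu\le1$. Thus, if $E(z)$ is bounded, so is the set
$$Z_0(z)=\{(u,\mu)\in R^n\times(0,1]:h_z(u,\mu)=0\}.$$

Consider the following condition, in which openness and boundary are relative to $R^n\times(0,1]$.

(D) There are a bounded open set $\Omega\subset R^n\times(0,1]$ containing $(z,1)$ and numbers $\gamma,q>0$ such that $\|h_z(u,\mu)\|\ge\gamma\exp(-\mu^{-q})$ on $\partial\Omega$.

**LEMMA 3.3.** *If* (D) *holds and infinitely many stages are regularizing, then $\Gamma$ terminates.*

*Proof.* Otherwise $s\to\infty$. Take a regularizing stage with large index $k$. Consider the arc of $\Gamma$ from its only point at level $4k-3$ to its first point at level $4k-2$. This arc lies over $I_k$. At its first point $\mu=1$ and $u=z+(u^0-z)/k$, so $(u,\mu)\in\Omega$ if $k$ is large.

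On the arc, the first equation of (9) reads
$$h_z(u,\mu)=(1-\mu)(f(u)-p)+\mu\eta(u^0-z).$$
At points of the arc with $(u,\mu)\in\Omega\cup\partial\Omega$, (5) and (10) therefore give
$$\|h_z(u,\mu)\|\le (C/k)\exp(-\mu^{-k}),$$
with $C$ independent of $k$. If $k\ge q$ and $k>C/\gamma$, then $(u,\mu)$ cannot reach $\partial\Omega$, so it stays in $\Omega$. Hence $u$, $a$ and, by (5), $p$ are bounded on the arc independently of $k$.

At the last point of the arc, $\rho=2k$. Since $(1-\mu)\|p\|=\mu\|u-a\|$, the last equation of (9) gives
$$2k=(1-\mu)(1+\|u\|^2)+\|p\|\,\|u-a\|.$$
The right side is bounded independently of $k$. This is a contradiction for large $k$. □

**LEMMA 3.4.** *There is a null set $\mathcal N\subset R^n$ such that* (D) *holds whenever $z\notin\mathcal N$ and $E(z)$ is bounded.*

*Proof.* Fix an integer $d\ge1$ and put
$$K_j=\{u+\lambda f(u):\|u\|_\infty=d,\ 0\le\lambda\le2^j\},\qquad j=0,1,\dots$$
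The set $K_j$ is a union of $2n$ images of $[0,1]^n$, one for each face of the cube, under mappings with Lipschitz constant at most $L2^j$. Here $L\ge1$ does not depend on $j$.

Let $q_0=(n+1)(3n+5)$ and $\delta_j=\exp(-2^{jq_0})$. Rescale each mapping and apply Lemma 2.5 with $\delta=\delta_j/(L2^j)$. For large $j$ this yields
$$\mathrm{vol}\{z:0<\mathrm{dist}(z,K_j)\le\delta_j\}\le C(L2^j)^n2^{-j(n+1)}=CL^n2^{-j}.$$
By the Borel–Cantelli lemma, the points lying in infinitely many of these sets form a null set $\mathcal N_d$. Put $\mathcal N=\bigcup_d\mathcal N_d$.

Let $z\notin\mathcal N$ and let $E(z)$ be bounded. Choose $d$ such that $\Omega=\{\|u\|_\infty<d\}\times(0,1]$ contains $Z_0(z)$. We have
$$h_z(u,\mu)=\mu\,(u+\lambda f(u)-z),\qquad\lambda=(1-\mu)/\mu,$$
so $z$ belongs to none of the compact sets $K_j$. Since $z\notin\mathcal N_d$, there is $\gamma_0>0$ with $\mathrm{dist}(z,K_j)\ge\gamma_0\delta_j$ for all $j$.

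Given $(u,\mu)\in\partial\Omega$, choose $j$ with $1/\mu\le2^j<2/\mu$. Then
$$\|h_z(u,\mu)\|\ge\gamma_0\,\mu\exp(-(2/\mu)^{q_0})\ge\gamma\exp(-\mu^{-q_0-1})$$
for some $\gamma>0$ independent of $(u,\mu)$. □

**LEMMA 3.5.** *Let $F$ and $g$ be real analytic, and let $z\in R^n$. Then* (D) *holds if and only if the component $B$ of $Z_0(z)$ containing $(z,1)$ is bounded.*

*Proof.* If (D) holds, the connected set $B$ misses $\partial\Omega$ and so lies in $\Omega$.

Conversely, suppose that $\|u\|<d-1$ on $B$. On a ball, $\Pi$ is the nearest point map of the intersection of $X$ with a larger ball. Hence $h_z$ is definable in $R_{\rm an}$ on $\{\|u\|\le d\}\times[0,1]$. By Lemma 2.3, $Z_1=Z_0(z)\cap\{\|u\|\le d\}$ has finitely many components, and $B$ is one of them. Therefore $B$ and
$$B'=(Z_1\setminus B)\cup(\{\|u\|=d\}\times(0,1])$$
are disjoint definable sets, both closed in $R^n\times(0,1]$. Put
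$$\Omega=\{\zeta=(u,\mu)\in R^n\times(0,1]:\ \|u\|<d,\ \mathrm{dist}(\zeta,B)<\mathrm{dist}(\zeta,B')\}.$$
This set is bounded, open and definable, and it contains $B$.

On $\partial\Omega$ the two distances are equal. A zero of $h_z$ on $\partial\Omega$ would lie in $B\cup B'$, and hence in both sets, which is impossible. So on the compact closure of $\partial\Omega$ in $R^n\times[0,1]$, the function $\|h_z\|$ can vanish only where $\mu=0$. By Lemma 2.3 it is bounded below there by a positive multiple of a power of $\mu$. This implies (D). □

**LEMMA 3.6.** *If $\mathrm{VI}(X,F)$ has a solution, then every scanning stage with sufficiently large index contains a level $s^*$ at which $Z$ has no point.*

*Proof.* Let $f(u^*)=0$, and let stage $k\ge\|u^*-z\|_\infty$ be scanning. The interval $J_k$ is a translate of $[0,1]$ by an even integer. By Lemma 2.4, there is $s^*\in J_k$ with $z+k\sigma(s^*,0)=u^*$.

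At a point of $Z$ with $s=s^*$ we have $u=a$. By Lemma 2.4 and (10),
$$\|u-u^*\|\le\eta\|u^0-z\|+2\sqrt n\,k\eta\le(\|u^0-z\|+2\sqrt n)\mu^2.$$
Since $f$ is Lipschitz on bounded sets, (5) gives $\|p\|\le C\mu^2$ with $C$ independent of $k$. The last equation of (9) then gives $2k\le1+C^2$, which fails for large $k$. □

*Proof of Theorem 3.1.* Lemma 3.1 provides $\Gamma$, and Lemma 3.2 is assertion (1).

Assertion (2) follows from Lemmas 3.3 and 3.4. For analytic data we use Lemma 3.5 in place of Lemma 3.4 and take $\mathcal N=\emptyset$, since $Z_0(z)$ is bounded whenever $E(z)$ is.

For (3), a terminating curve yields a solution. Conversely, if there is a solution, Lemma 3.6 gives a level that $\Gamma$ cannot cross. Then $\Gamma$ terminates by (1).

For (4), first let $\Gamma$ terminate in a scanning stage $k$, so that $u=a$ on a tail. We claim that $s$ converges. If not, take any $s^*$ strictly between $\liminf s$ and $\limsup s$. The curve meets the level $s^*$ at a sequence of points with $\mu\to0$ and $p\to0$. At these points $\|u-\bar u\|\le C\eta$, where $\bar u=z+k\sigma(s^*,0)$. By (5), $f(\bar u)=0$, and then $\|p\|\le C'\eta\le C'\mu^2$. Passing to the limit in the last equation of (9) gives $\rho(s^*)=1$. But $\rho$ is not equal to 1 throughout any open interval. Hence $s$ has a limit $\bar s$. By Lemma 2.4 and (5), $x\to\Pi(z+k\sigma(\bar s,0))$.

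Finally, let the data be analytic and let $\Gamma$ terminate in a regularizing stage. Let $S$ be the set of $(w,\mu)\in X^0\times R^m_{++}\times(0,1]$ that satisfy the first two equations of that stage, with $w$ in a closed ball containing the $w$-components of $\Gamma$. The set $S$ is definable in $R_{\rm an,exp}$, and $\dim S\le1$ by Lemma 3.1. By Lemma 2.3, $\bar S\setminus S$ is finite. The limit set of $(w,\mu)$ along the bounded curve $\Gamma$ is connected, and it lies in $\bar S\setminus S$ because $\mu\to0$. So it is a single point. □

**REMARK 3.1.** Assertion (2) applies to the schedule $\theta_k\equiv1$, in which $\sigma$ does not appear. Scanning is an exhaustive search, and such a search cannot be avoided in (3). Take $X=R^n_+$ and $F\equiv-(1,\dots,1)^T$, which has no solution. Suppose that a method uses only the values and derivatives of $F$ along its path, and that its path misses an open ball in $X$. Change $F$ smoothly inside a smaller concentric ball so as to create a zero. The path is unchanged, so the method fails on a solvable problem.

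**REMARK 3.2.** The theorem concerns the exact curve, and we claim no complexity bound for following it. For nonanalytic data we have not shown that $\mathcal N$ can be dropped from (2). The next corollary gives conditions under which every $z$ is allowed.

**DEFINITION 3.1** (Cf. [7]). A sequence $\{x^k\}\subset X$ with $\|x^k\|\to\infty$ is a *strict solution at infinity* if, for each $x\in X$, $(x-x^k)^TF(x^k)>0$ for all large $k$.

Excluding such sequences is a weaker requirement than excluding those defined with $\ge$. It also follows from (C), by taking $x=z^0$.

**COROLLARY 3.1.** *Suppose that* (A) *holds, infinitely many stages are regularizing, $z\in R^n$, and one of the following is true:*

(a) *$\bigcup_{\|z'-z\|<\delta}E(z')$ is bounded for some $\delta>0$;*

(b) *there is no strict solution at infinity, as is the case under* (C)*;*

(c) *$E(z)$ and the solution set of $\mathrm{VI}(X,F)$ are bounded.*

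*Then $\Gamma$ terminates for almost all $w^0$.*

*Proof.* By Lemma 3.3 it suffices to verify (D). We take $\Omega=\{\|u\|<d\}\times(0,1]$ with $d$ large.

(a) Suppose that $\|h_z(u,\mu)\|<\delta\mu$, and put $z'=z+h_z(u,\mu)/\mu$. Then $\|z'-z\|<\delta$ and $h_{z'}(u,\mu)=0$. Thus $u=z'$ or $\Pi u\in E(z')$, and by (12) all such $u$ lie in a bounded set. So $\|h_z\|\ge\delta\mu\ge\delta e^{-1/\mu}$ on $\partial\Omega$.

(b) Suppose that (a) fails. Then there are a bounded sequence $z^k$ and points $x^k\in E(z^k)$ with $\|x^k\|\to\infty$. With the corresponding $t_k>0$, each $x\in X$ satisfies
$$(x-x^k)^TF(x^k)\ge t_k(x^k-z^k)^T(x^k-x)>0$$
for large $k$. This contradicts (b), so (a) holds.

(c) The zeros of $h_z$ in $R^n\times[0,1]$ form a bounded set. Hence $\|h_z\|$ has a positive minimum on $\{\|u\|=d\}\times[0,1]$. □

**COROLLARY 3.2.** *Suppose that* (A) *holds and all stages are scanning. For every $z$ and almost all $w^0$, the $x$-component of $\Gamma$ converges to a solution if $\mathrm{VI}(X,F)$ is solvable, and $s\to\infty$ otherwise.*

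*Proof.* Combine assertions (1), (3) and (4) of Theorem 3.1. □

The first two examples show that these results are false for the homotopy (2). The third shows why stages are repeated.

**EXAMPLE 3.1.** Let $n=2$, $g(x)=-x_2$ and $F(x)=(-x_2,x_2)^T$. The solutions are the points with $x_2=0$. With $z_2^+=\max(z_2,0)$,
$$E(z)=\Big\{\Big(z_1+\frac{z_2^+}{1+t},\ \frac{tz_2^+}{1+t}\Big):t>0\Big\},$$
which is bounded. So with $\theta_k\equiv1$, for every $z$ and almost all $w^0$, the $x$-component of $\Gamma$ converges to a solution.

On the other hand, $x^k=(k^2,k)$ is a strict solution at infinity. With $c=x_2^0y^0>0$, the system (2) gives $x_2^2-\mu x_2^0x_2=(1-\mu)\mu c$. Its path is a graph over $\mu\in(0,1]$, and
$$x_1-x_1^0=\frac{(1-\mu)x_2}{\mu}\ge(1-\mu)^{3/2}\sqrt{c/\mu}\to\infty\quad\text{as }\mu\to0.$$
Thus (2) diverges from every start.

**EXAMPLE 3.2.** Let $n=2$ and $g\equiv-1$, so that $X=R^2$. Let
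$$F(x)=e^{-1/x_1^2}\,\big(x_1,\ x_2-\sin(1/x_1)\big)^T,$$
with $F=0$ when $x_1=0$. This mapping is $C^\infty$, and (A)–(C) hold with $z^0=0$. For $x_1^0\ne0$ the path of (2) is
$$x_1=\frac{x_1^0}{1+\Lambda},\qquad x_2=\frac{x_2^0+\Lambda\sin(1/x_1)}{1+\Lambda},\qquad\mu=\frac1{1+\Lambda e^{1/x_1^2}},\qquad\Lambda\ge0.$$
Its limit set is the whole segment $\{0\}\times[-1,1]$, whereas the curve of Corollary 3.2 converges to one solution.

**EXAMPLE 3.3.** Let $n=2$, $g(x)=-x_2$, $z=0$ and $F(x)=(x_1-\kappa x_2(1+x_1^2),\,1)^T$ with $\kappa>0$. Both $E(0)$ and the solution set equal $\{0\}$.

In a regularizing stage, the equations for $(x_2,y)$ do not involve $x_1$ or $\kappa$. At $\mu=\frac12$ they determine a value $x_2=b>0$, and the equation for $x_1$ becomes
$$2x_1-a_1=\kappa b(1+x_1^2).$$
This has no real root when $\kappa$ is large. Hence, for a given start, no fixed number of regularizing stages suffices for all $\kappa$.
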